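# Dual sufficient optimality conditions in a full neighbourhood of the trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dual criterion of Młynarska (2001) compares a given trajectory only with those which possess an absolutely continuous dual arc. We remove this restriction when the matrix function in the criterion is absolutely continuous, and we work with an inequality that contains both the dual and the primal quadratic Hamilton–Jacobi inequality. For measurable data we obtain optimality in the whole set covered by the inequality. Under a Lipschitz hypothesis near the singular times of the matrix, and a one-sided first order hypothesis which is void if these times form a null set, we estimate the cost of every uniformly close trajectory. The estimate yields a strong local minimum subject to $k$ explicit linear point conditions. For the dual matrix $Q$, the number $k$ is the number of positive eigenvalues lost between the ends of the interval. This count is sharp for every matrix function to which the theorem applies.

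**Keywords:** optimal control problem, dual Hamilton–Jacobi inequality, strong local minimum, focal point, Morse index.

## 1. Introduction

The data of our problem are a point $r\in\mathbb R^n$, a Borel set $U\subset\mathbb R^m$, functions $f$ and $g$ on $[a,b]\times\mathbb R^n\times U$ with values in $\mathbb R^n$ and $\mathbb R$, and a function $l:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Problem (C) is to

$$\text{minimize } J(x,u):=\int_a^b g(t,x(t),u(t))\,dt+l(x(b))$$

$$\text{subject to }\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\ \text{ a.e.},\qquad x(a)=r. \tag{1}$$

Here $u$ is measurable and $x$ is an *arc*, that is, an absolutely continuous function. The Hamiltonian is
$$H(t,x,p):=\sup_{u\in U}\{\langle p,f(t,x,u)\rangle-g(t,x,u)\}.$$

Zeidan (1984a, 1984b) proved strong local optimality from a Hamilton–Jacobi inequality for a function quadratic in the state. Młynarska (2000, 2001), building on the dual dynamic programming of Nowakowski (1992), used a function quadratic in the adjoint variable, with a symmetric matrix $Q(t)$. Galewska (2003) gave a version in Hilbert spaces. Theorem 2.1 of Młynarska (2001) yields optimality of $(\bar x,\bar u)$ in the class $\mathcal R$ of pairs for which
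$$x(t)=\bar x(t)-Q(t)(p(t)-\bar p(t))$$
with an arc $p$ close to $\bar p$. If $Q$ is continuous and everywhere nonsingular, the dual inequality is locally a primal one. If $Q$ is singular somewhere, $\mathcal R$ can omit trajectories arbitrarily close to $\bar x$, and the theorem gives no information on them.

Later sufficient conditions for a strong minimum rest on a positive second variation (Osmolovskii, 2002) or on a field of extremals that projects invertibly onto the state space (Stefani and Zezza, 2015). Recently, Agrachev and Motta (2026) treated piecewise regular extremals without conjugate points, for piecewise smooth data. Beyond conjugate points there is the index theory of the second variation (Hestenes, 1951; Agrachev and Beschastnyi, 2018). Closest to our work is the theory of quadratic functionals without controllability, which admits singular solutions of the Jacobi system (Kratz, 2003; Wahrheit, 2007; Kratz and Šimon Hilscher, 2012). These last two theories concern quadratic forms. With Lipschitz data there need not be a second variation to which they could be applied.

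We determine what the dual inequality implies for the nonlinear problem itself. We impose it along an absolutely continuous pair of matrices $(X,P)$. The dual case is $(-Q,I)$ and the primal case is $(I,P)$.

- Section 2 shows, for measurable data, that no regularity of $p(\cdot)$ is needed.
- Section 3 contains the main result. Under two hypotheses, (H2) and (H3), which concern only times at or near which $X$ is singular, we estimate $J$ from below in a full uniform neighbourhood of $\bar x$. The pair $(\bar x,\bar u)$ is a strong local minimum subject to $k$ linear point conditions. In the dual case $k=n_+(Q(a))-n_+(Q(b))\le n$, where $n_+$ counts positive eigenvalues.
- Section 4 proves that $k$ cannot be lowered for any such $(X,P)$, and that none of (H2), (H3) and absolute continuity can be omitted.
- Section 5 derives second order conditions from one-sided expansions of $H$ and $l$.

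We know of no earlier result of the kind in Section 3 for nonlinear problems with Lipschitz data. Our results do not contain the theories for switching controls cited above, in which the Jacobi curve has jumps.

## 2. Sufficient optimality criterion on the whole set $T$

We first enlarge the class $\mathcal R$ without asking for any smoothness. The following hypothesis is in force throughout.

**(H1)** The functions $f$ and $g$ are Lebesgue $\times$ Borel measurable in $(t,(x,u))$.

A pair $(x,u)$ is *admissible* if it satisfies (1) and $g(\cdot,x(\cdot),u(\cdot))$ is summable. We fix an admissible pair $(\bar x,\bar u)$ of finite cost and an arc $\bar p$, and put
$$\begin{aligned}
F(t,y,u)&:=f(t,\bar x(t)+y,u)-\dot{\bar x}(t),\\
G(t,y,u)&:=g(t,\bar x(t)+y,u)-g(t,\bar x(t),\bar u(t))-\langle\bar p(t),F(t,y,u)\rangle-\langle\dot{\bar p}(t),y\rangle,\\
\ell(y)&:=l(\bar x(b)+y)-l(\bar x(b))+\langle\bar p(b),y\rangle,\\
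h(t,y,q)&:=\sup_{u\in U}\{\langle q,F(t,y,u)\rangle-G(t,y,u)\}.
\end{aligned}$$
Thus $h$ differs from $H(t,\bar x(t)+y,\bar p(t)+q)$ by a function affine in $(y,q)$. For an admissible pair we write $y:=x-\bar x$ and $G[t]:=G(t,y(t),u(t))$. Since $y(a)=0$ and $\dot y=F(t,y,u)$,
$$J(x,u)-J(\bar x,\bar u)=\int_a^bG[t]\,dt+\ell(y(b)). \tag{2}$$

**DEFINITION 2.1** *A frame is a pair $(X,P)$ of absolutely continuous $n\times n$ matrix functions on $[a,b]$ such that $X^TP=P^TX$ and $\ker X\cap\ker P=\{0\}$ at every $t$.*

The matrix $\Gamma:=X^T\dot P-P^T\dot X$ of a frame is symmetric. Our basic inequality is
$$h(t,X(t)z,P(t)z)+\tfrac12\langle z,\Gamma(t)z\rangle\le0. \tag{3}$$
For $(X,P)=(-Q,I)$ and $z=p-\bar p(t)$ we have $\Gamma=\dot Q$, and (3) is condition (i) of Theorem 2.1 of Młynarska (2001).

**THEOREM 2.1** *Let $(X,P)$ be a frame, let $Z(t)$, $t\in[a,b]$, be uniformly bounded subsets of $\mathbb R^n$ containing $0$, and put*
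$$T:=\{(t,\bar x(t)+X(t)z):t\in[a,b],\ z\in Z(t)\}.$$
*Suppose that:*

(i) *inequality (3) holds for almost all $t$ and all $z\in Z(t)$;*

(ii) *$\ell(X(b)z)\ge-\frac12\langle X(b)z,P(b)z\rangle$ for all $z\in Z(b)$.*

*Then $J(x,u)\ge J(\bar x,\bar u)$ for every admissible pair such that the graph of $x$ is contained in $T$.*

The proof uses a chain rule for an arbitrary bounded selection.

**LEMMA 2.1** *Let $z(\cdot)$ be a bounded function on a compact subinterval of $[a,b]$ such that $\xi:=Xz$ is an arc. Then $w:=\frac12\langle Xz,Pz\rangle$ is absolutely continuous and*
$$\dot w=\langle Pz,\dot\xi\rangle+\tfrac12\langle z,\Gamma z\rangle\quad\text{a.e.}$$

*Proof.* Denote time by a subscript. The symmetry of $X_s^TP_s$ gives
$$\begin{aligned}2(w_t-w_s)={}&\langle P_tz_t+P_sz_s,\xi_t-\xi_s\rangle\\&+\langle(P_t-P_s)z_t,X_sz_s\rangle-\langle(X_t-X_s)z_t,P_sz_s\rangle .\end{aligned}$$
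As $z$ is bounded, $w$ is absolutely continuous. The graph of $z$ has at most countably many isolated points. Hence, for almost every $s$, the functions $w,\xi,X,P$ are differentiable at $s$ and there are $t_j\to s$, $t_j\ne s$, with $z_{t_j}\to z_s$. Divide the identity by $t_j-s$ and pass to the limit. ■

*Proof of Theorem 2.1.* Choose any $z(t)\in Z(t)$ with $y(t)=X(t)z(t)$. By Lemma 2.1 and (3),
$$\dot w=\langle Pz,F(t,Xz,u)\rangle+\tfrac12\langle z,\Gamma z\rangle\le G[t]\quad\text{a.e.} \tag{4}$$
Since $w(a)=0$, (2) and (ii) give $J(x,u)-J(\bar x,\bar u)\ge w(b)+\ell(y(b))\ge0$. ■

Take $(X,P)=(-Q,I)$ and $Z(t)=\{p-\bar p(t):|p-\bar p(s)|<\varepsilon\text{ for some }s\}$. We see that, for absolutely continuous $Q$, the hypotheses of Theorem 2.1 of Młynarska (2001) already give optimality in the whole set $T$ defined there. This set is still thin at the times when $Q$ is singular.

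## 3. Sufficient optimality conditions in a full neighbourhood

We now turn to trajectories that leave $T$. For a frame, put
$$\Sigma:=\{t:\det X(t)=0\},\qquad \mathcal N(t):=\ker X(t)^T .$$
Let $\Pi(t)$ be the orthogonal projection onto $\mathcal N(t)$, and let $S:=XX^\dagger PX^\dagger$, where $\dagger$ denotes the Moore–Penrose inverse. The matrix $S=(X^\dagger)^TX^TPX^\dagger$ is symmetric and $S\Pi=0$.

The map $P$ is injective on $\ker X$ and sends it into $\mathcal N$, so $P\ker X=\mathcal N$. It follows that
$$\{(Xz,Pz):z\in\mathbb R^n\}=\{(\xi,S\xi+e):\xi\in\operatorname{im}X,\ e\in\mathcal N\}. \tag{5}$$

Put $E(t,u):=G(t,0,u)$. This is the Weierstrass excess, and (3) with $z=0$ says that $E\ge0$. We use two hypotheses.

**(H2)** There are a relatively open set $O\subset[a,b]$ containing $\Sigma$, a summable $\kappa\ge0$, and constants $\kappa_0\ge0$, $\varepsilon_0>0$ such that, for almost all $t\in O$, all $u\in U$ and all $|y|,|y'|\le\varepsilon_0$,
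$$|F(t,y,u)-F(t,y',u)|+|G(t,y,u)-G(t,y',u)|\le(\kappa(t)+\kappa_0E(t,u))\,|y-y'|.$$

**(H3)** For almost all $t\in\Sigma$ and every $\beta>0$ there is $\delta>0$ such that
$$G(t,y-\Pi(t)y,u)-G(t,y,u)\le\beta|\Pi(t)y|\quad\text{whenever } u\in U,\ |y|+E(t,u)\le\delta .$$

Hypothesis (H2) holds if $f$ and $g$ are Lipschitz in $x$ near $\bar x$, uniformly in $u$, with a summable rank.

Hypothesis (H3) is void if $\Sigma$ is a null set. By the mean value theorem, it also holds if $U$ is compact, $f,g,f_x,g_x$ are continuous in $(x,u)$, $\bar p$ solves the adjoint equation, and $\bar u(t)$ is almost everywhere the only maximizer in $H(t,\bar x(t),\bar p(t))$. Indeed, $E(t,u)\to0$ then forces $u\to\bar u(t)$, and $G_y(t,0,\bar u(t))=0$.

**THEOREM 3.1** *Let $(X,P)$ be a frame. Assume (H2), (H3) and:*

(a) *for some $\varepsilon>0$, inequality (3) holds for almost all $t$ and all $|z|\le\varepsilon$;*

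(b) *for every $\beta>0$, $\ \ell(d)\ge-\frac12\langle d,S(b)d\rangle-\beta|\Pi(b)d|$ for all sufficiently small $d$.*

*Then $\Delta(\tau):=\Pi(\tau)-\Pi(\tau-)$ exists for every $\tau\in(a,b]$, is an orthogonal projection, and vanishes for all but finitely many $\tau$. For every $\eta>0$ there is $\delta>0$ such that*
$$J(x,u)-J(\bar x,\bar u)\ \ge\ -\eta\sum_{\tau\in(a,b]}\big|\Delta(\tau)(x(\tau)-\bar x(\tau))\big| \tag{6}$$
*for all admissible pairs with $\|x-\bar x\|_\infty<\delta$. In particular, $(\bar x,\bar u)$ is a strong local minimum subject to the conditions $\Delta(\tau)(x(\tau)-\bar x(\tau))=0$, which amount to*
$$k:=\sum_{\tau\in(a,b]}\big(\operatorname{rank}X(\tau-)-\operatorname{rank}X(\tau)\big)$$
*scalar linear equations. If $(X,P)=(-Q,I)$, then*
$$k=n_+(Q(a))-n_+(Q(b)). \tag{7}$$

Here $\operatorname{rank}X(\tau-)$ means the left limit of the rank. The terms of $k$ are the multiplicities of proper focal points used in the linear theory (Wahrheit, 2007).

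We begin the proof with some normalizations. By compactness of $\Sigma$, we may take $O$ to be a finite union of intervals, and we set $\kappa=0$ outside $O$. We decrease $\varepsilon$ so that $|Xz|\le\varepsilon_0$ and $|Pz|\le1$ for $|z|\le\varepsilon$.

If $R(t)$ is absolutely continuous and invertible, the frame $(XR,PR)$ has the matrix $R^T\Gamma R$ and the same $\Pi$ and $S$. It satisfies (a) with another $\varepsilon$. We call it *equivalent* to $(X,P)$.

**LEMMA 3.1** *Under (a) and (H2) there is a summable $c\ge0$ such that*
$$\langle z,\Gamma(t)z\rangle\le2c(t)\,|z|\,|X(t)z|\quad\text{for almost all $t$ and all } z. \tag{8}$$
*Moreover, there are summable matrices $A$, $B=B^T\ge0$ and $C=C^T$ such that*
$$\Gamma=X^TCX-X^TA^TP-P^TAX-P^TBP, \tag{9}$$
*and an equivalent frame solves*
$$\dot X=AX+BP,\qquad \dot P=CX-A^TP. \tag{10}$$

*Proof.* For $t\in O$, taking $u=\bar u(t)$ gives $h(t,y,q)\ge-\kappa(t)|y|$ when $|y|\le\varepsilon_0$ and $|q|\le1$. So (3) with $|z|=\varepsilon$ and homogeneity yield (8) with $c=\kappa/\varepsilon$. Outside $O$ take $c=\|\Gamma\|\,\|X^{-1}\|$.

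Let $Y\ge0$ be a symmetric matrix of trace one, with eigenvalues $\mu_i$ and orthonormal eigenvectors $z_i$. Write $\|\cdot\|_F$ for the Frobenius norm. By (8),
$$\operatorname{tr}(\Gamma Y)\le2c\sum_i\mu_i|Xz_i|\le2c\sqrt n\,\|XY\|_F=\max_{\|K\|_F\le c\sqrt n}\operatorname{tr}\big((K^TX+X^TK)Y\big).$$
The minimax theorem gives $K$ with $\|K\|_F\le c\sqrt n$ and
$$\Theta:=K^TX+X^TK-\Gamma\ge0 .$$
The set of such $K$ is compact and depends measurably on $t$, so we can select $K(t)$ measurably. Then $K$ and $\Theta$ are summable.

Choose continuous matrices $Y_1,Y_2$ with $Y_1X+Y_2P=I$, and set
$$A:=Y_2^T(\Theta Y_1-K^T),\qquad B:=Y_2^T\Theta Y_2,\qquad C:=KY_1+Y_1^TK^T-Y_1^T\Theta Y_1 .$$
Substitution gives (9).

By (9), the matrices $X':=\dot X-AX-BP$ and $P':=\dot P-CX+A^TP$ satisfy $X^TP'=P^TX'$. The solutions $(\xi,q)$ of $X^Tq=P^T\xi$ form an $n$-dimensional space containing (5), hence equal to it. Thus $(X',P')=(X\Xi,P\Xi)$, where $\Xi=Y_1X'+Y_2P'$ is summable. If $\dot R=-\Xi R$ and $R(a)=I$, then $(XR,PR)$ solves (10). ■

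We also need the standard local coordinates for Lagrangian subspaces (Arnold, 1967). Fix $\tau\in[a,b]$ and put $\Pi_0:=\Pi(\tau)$, $\Pi_1:=I-\Pi_0$. The matrix $\Pi_1X+\Pi_0P$ is invertible at $\tau$, because $P\ker X=\mathcal N$. Multiplying the frame on the right by its inverse, we get near $\tau$ an equivalent frame of the form
$$X=\Pi_1-\Pi_0M,\qquad P=\Pi_0+\Pi_1M. \tag{11}$$
The relation $X^TP=P^TX$ means that $M=M^T$. Direct computation gives
$$\Gamma=\dot M,\qquad \Pi_0M(\tau)=0,\qquad M(\tau)=S(\tau).$$

For linear Hamiltonian systems with piecewise continuous coefficients, the piecewise constancy in the next lemma is due to Kratz (2003).

**LEMMA 3.2** *Under (a) and (H2) there is a partition $a=\tau_0<\dots<\tau_N=b$ such that, on each $(\tau_{i-1},\tau_i)$, the rank of $X$ is constant and $\Pi$ is locally absolutely continuous. The limit $\Pi(\tau_i-)$ exists and projects onto a subspace of $\mathcal N(\tau_i)$. For the frame $(-Q,I)$, formula (7) holds.*

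*Proof.* Let $M_0$ be an absolutely continuous symmetric matrix such that
$$\langle z,\dot M_0z\rangle\le c_0(t)|z||M_0z|\quad\text{for all } z,$$
with $c_0$ summable. Each ordered eigenvalue $\lambda$ of $M_0$ is absolutely continuous. At a point $t$ where $\lambda$ and $M_0$ are differentiable, take $t_j\to t$ and corresponding unit eigenvectors $e_j\to e$. Then
$$(\lambda(t_j)-\lambda(t))\langle e_j,e\rangle=\langle(M_0(t_j)-M_0(t))e_j,e\rangle .$$
Hence $\dot\lambda=\langle e,\dot M_0e\rangle\le c_0|\lambda|$ a.e. By Gronwall's inequality, each of the relations $\lambda\le0$ and $\lambda<0$ persists once it holds. So the sign of $\lambda$ is nonincreasing.

By (8), this applies in the coordinates (11) to the restriction $M_0$ of $\Pi_0M$ to $\mathcal N(\tau)$. Since $\ker M_0(t)=\ker X(t)$, the rank of $X$ is constant on a punctured neighbourhood on each side of $\tau$. Compactness gives the partition.

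It applies also to $M_0=Q$ on $[a,b]$. The zero set of an ordered eigenvalue of $Q$ is therefore empty or a closed interval, possibly a point. The eigenvalue contributes one to $k$ exactly when this interval begins in $(a,b]$, that is, when $\lambda(a)>0\ge\lambda(b)$. This proves (7).

Finally, let the frame solve (10). On $(\tau_{i-1},\tau_i)$ the orthogonal projection $V$ onto $\ker X$ is locally absolutely continuous, because the rank is constant. Differentiating $XV=0$ gives $BPV+X\dot V=0$. Multiply on the left by $(PV)^T$ and use $(PV)^TX=(XV)^TP=0$ and $B\ge0$. We obtain
$$BPV=0,\qquad X\dot V=0. \tag{12}$$
So $\dot V=V\dot V$ and, by transposition, $\dot V=\dot VV$. Differentiating $V^2=V$ now gives $\dot V=0$.

Thus $\ker X(t)$ is a fixed subspace $\mathcal K_i\subset\ker X(\tau_i)$, and $\mathcal N(t)=P(t)\mathcal K_i$. Since $P(\tau_i)$ is injective on $\mathcal K_i$, the assertions on $\Pi$ follow. ■

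For an admissible pair we now write
$$w:=\tfrac12\langle y,Sy\rangle,\qquad \nu:=\Pi y,\qquad L(t):=\kappa(t)+\kappa_0E(t,u(t)),$$
and we call $\|y\|_\infty+\int_OE(t,u(t))\,dt$ the *size* of the pair. We put $\operatorname{sg}v:=v/|v|$ and $\operatorname{sg}0:=0$.

The function $w$ is familiar from the Picone identity. To handle trajectories outside $T$ we add to it a positive multiple of $|\nu|$. The next lemma carries this term along an interval of constant rank.

**LEMMA 3.3** *Assume (a), (H2) and (H3), and put $\gamma:=\frac12\exp(-\int_a^b\kappa)$. There is $\rho_*>0$ such that, given $[s,s']\subset(\tau_{i-1},\tau_i)$ and $\rho\in(0,\rho_*]$, all pairs of sufficiently small size satisfy*
$$w(s')+\gamma\rho|\nu(s')|\le w(s)+\rho|\nu(s)|+\int_s^{s'}G[t]\,dt .$$

*Proof.* If $X$ is nonsingular on $[s,s']$, then $\nu=0$ and (4) applies with $z=X^{-1}y$. Otherwise $[s,s']\subset\Sigma$. Put
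$$\theta:=\frac{\big(G(t,y-\nu,u)-G(t,y,u)\big)_+}{|\nu|},\qquad \chi:=\theta+(L+\|\dot\Pi\|)\,|Sy|,$$
with $\theta=0$ where $\nu=0$.

We claim that $\int_s^{s'}\chi\to0$ as the size tends to zero. Any sequence of pairs with size tending to zero has a subsequence along which $E(t,u(t))\to0$ a.e. on $[s,s']$. Along it $\theta\to0$ a.e., by (H3). By (H2), $\theta\le\min\{\theta,\kappa\}+\kappa_0E$, so $\int\theta\to0$ by dominated convergence. Since $S$ is bounded on $[s,s']$, the claim follows.

Let $\dot\varphi=-L\varphi-\chi$ and $\varphi(s)=\rho$. For small size, $\gamma\rho\le\varphi\le\rho$ on $[s,s']$. By (5) we can define $z(t)$ by
$$Xz=y-\nu,\qquad Pz=Sy+\varphi\operatorname{sg}\nu .$$
We have $|z|\le\text{const}\cdot(|Xz|+|Pz|)$ uniformly on $[a,b]$. Hence $|z|\le\varepsilon$ if $\rho_*$ and the size are small.

Since $\frac12\langle Xz,Pz\rangle=w$, Lemma 2.1, (3) and (H2) give
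$$\begin{aligned}\dot w+\langle Pz,\dot\nu\rangle&\le\langle Pz,F(t,y,u)-F(t,y-\nu,u)\rangle+G(t,y-\nu,u)\\&\le G[t]+(\theta+L|Sy|+L\varphi)\,|\nu| .\end{aligned}$$
From $\nu=\Pi\nu$ and $\Pi S=0$ we get
$$\langle Pz,\dot\nu\rangle=\langle Sy,\dot\Pi\nu\rangle+\varphi\,\tfrac{d}{dt}|\nu|\quad\text{a.e.}$$
By the choice of $\varphi$, it follows that $\frac d{dt}(w+\varphi|\nu|)\le G[t]$. Integration ends the proof. ■

The matrix $S$ may be unbounded near a point of the partition. There we let the dual variable solve a differential equation driven by the trajectory.

**LEMMA 3.4** *Assume (a) and (H2), and let $\tau\in[a,b]$. There is $\rho_\tau>0$ with the following property. Fix $\beta\in(0,\rho_\tau]$, then fix $s\in[a,b]\setminus\{\tau\}$ sufficiently close to $\tau$, and let $s_1<s_2$ be the points $s,\tau$ in increasing order. Then all pairs of sufficiently small size satisfy*
$$\big[w+\langle e,\nu\rangle\big]_{s_1}^{s_2}\le\int_{s_1}^{s_2}G[t]\,dt+\beta|\nu(s_1)|+\beta|\nu(s_2)| \tag{13}$$
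*for all $e\in\mathcal N(s)$ with $|e|\le\rho_\tau$.*

*Proof.* For $\tau\notin\Sigma$ this follows from (4). Let $\tau\in\Sigma$. Use the frame (11) on a compact neighbourhood of $\tau$ in $O$, with its own normalized $\varepsilon$, and put $\rho_\tau:=\varepsilon/3$. Take $s$ in this neighbourhood with $\int_{s_1}^{s_2}\kappa\le\beta/3$. For small size we have $\int_{s_1}^{s_2}L\le\beta/2$ and $\|y\|_\infty\le\min\{\rho_\tau,\varepsilon_0\}$.

For an arc $\zeta$ with values in $\mathcal N(\tau)$, put
$$z:=\Pi_1y+\zeta,\qquad d:=y-Xz=\Pi_0(y+Mz),$$
$$\Phi:=\langle\zeta,y\rangle+\tfrac12\langle z,Mz\rangle=\langle Pz,y\rangle-\tfrac12\langle Pz,Xz\rangle .$$
As long as $|z|\le\varepsilon$, differentiation, (3) and (H2) give
$$\dot\Phi=\langle\dot\zeta,d\rangle+\langle Pz,\dot y\rangle+\tfrac12\langle z,\Gamma z\rangle\le G[t]+\langle\dot\zeta,d\rangle+L|d| . \tag{14}$$

We first choose $\zeta(s)$. The vector $d^*:=\nu(s)-X(s)\nu(s)$ satisfies $\Pi_1d^*=0$ and $\Pi(s)d^*=\nu(s)$. So $y(s)-d^*\in\operatorname{im}X(s)$, and by (5) there is $z^*$ with
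$$X(s)z^*=y(s)-d^*,\qquad P(s)z^*=S(s)(y(s)-d^*)+e .$$
By (11), $\Pi_1z^*=\Pi_1y(s)$. Set $\zeta(s):=\Pi_0z^*=\Pi_0P(s)z^*$, so that $z(s)=z^*$. Then
$$\Phi(s)=w(s)+\langle e,\nu(s)\rangle-\tfrac12\langle d^*,S(s)d^*\rangle .$$
Since $s$ is fixed, pairs of small size satisfy, uniformly in $e$,
$$|\zeta(s)-\Pi_0e|\le\beta/2,\qquad|\Phi(s)-w(s)-\langle e,\nu(s)\rangle|\le\beta|\nu(s)| . \tag{15}$$

For $\sigma>0$, continue $\zeta$ to $[s_1,s_2]$ by the equation
$$\dot\zeta=-L(t)\,d/\max\{|d|,\sigma\}.$$
Its right-hand side lies in $\mathcal N(\tau)$, is bounded by $L$, and is Lipschitz in $\zeta$ with a summable rank. So the solution exists in either direction of time, and $|\zeta-\Pi_0e|\le\beta$ throughout. Hence $|z|\le\varepsilon$, and (14) gives $\dot\Phi\le G[t]+\sigma L$.

At $\tau$ we have $\Phi(\tau)=w(\tau)+\langle\zeta(\tau),\nu(\tau)\rangle$, so
$$|\Phi(\tau)-w(\tau)-\langle e,\nu(\tau)\rangle|\le\beta|\nu(\tau)| . \tag{16}$$
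Integrate the inequality for $\dot\Phi$, use (15) and (16), and let $\sigma\to0$. ■

*Proof of Theorem 3.1.* The statements on $\Delta$ and $k$ follow from Lemma 3.2. To prove (6), it suffices to consider pairs with $\|y\|_\infty<\delta$ and $J(x,u)\le J(\bar x,\bar u)$.

Such pairs have size $O(\delta)$. Indeed, (2) and (b) give $\int_a^bG[t]\,dt\le O(\delta)$. The complement of the set $O$ consists of finitely many compact intervals on which $X$ is nonsingular, and by (4) the integral of $G[t]$ over it is at least $-O(\delta^2)$. On the set $O$, (H2) gives $G[t]\ge(1-\kappa_0\delta)E-\delta\kappa$. These three bounds prove the assertion.

Fix $\eta>0$. We show by induction on $i$ that there is $\rho_i>0$ such that all pairs of sufficiently small size satisfy
$$w(\tau_i)+\rho_i|\nu(\tau_i)|\le\int_a^{\tau_i}G[t]\,dt+\eta\sum_{j=1}^i|\Delta(\tau_j)y(\tau_j)| . \tag{17}$$
For $i=0$ this holds because $y(a)=0$. Assume it at $\tau:=\tau_{i-1}$, and put
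$$\tau':=\tau_i,\qquad\rho:=\min\{\rho_{i-1},\eta,\rho_*,\rho_\tau,\rho_{\tau'}\},\qquad\rho':=\gamma\rho/4 .$$
Fix $s<s'$ in $(\tau,\tau')$ such that Lemma 3.4 applies to $(\tau,s)$ with $\beta=\rho/4$ and to $(\tau',s')$ with $\beta=\rho'/4$, and such that $\|\Pi(s')-\Pi(\tau'-)\|\le1/4$. These choices do not depend on the pair.

Inequality (13) with $e=\frac\rho2\operatorname{sg}\nu(s)$ gives
$$w(s)+\tfrac\rho4|\nu(s)|\le w(\tau)+\rho|\nu(\tau)|+\int_\tau^sG[t]\,dt .$$
Lemma 3.3 gives
$$w(s')+\rho'|\nu(s')|\le w(s)+\tfrac\rho4|\nu(s)|+\int_s^{s'}G[t]\,dt .$$
Inequality (13) with $e=\frac{\rho'}2\operatorname{sg}(\Pi(s')\nu(\tau'))$ gives
$$w(\tau')+\tfrac{\rho'}2|\Pi(s')\nu(\tau')|-\tfrac{\rho'}4|\nu(\tau')|\le w(s')+\rho'|\nu(s')|+\int_{s'}^{\tau'}G[t]\,dt .$$
By the choice of $s'$,
$$|\Pi(s')\nu(\tau')|\ge\tfrac34|\nu(\tau')|-|\Delta(\tau')y(\tau')| .$$
Since $\rho'/2\le\eta$, these inequalities together yield (17) at $\tau'$ with $\rho_i=\rho'/8$.

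Finally, (b) with $\beta=\rho_N$ gives $\ell(y(b))\ge-w(b)-\rho_N|\nu(b)|$ for small $\delta$. Combined with (2) and (17) for $i=N$, this is (6). ■

**COROLLARY 3.1** *Let the hypotheses of Theorem 2.1 of Młynarska (2001) hold with an absolutely continuous $Q$, and let (H2) and (H3) hold for the frame $(-Q,I)$. Then (6) holds, and $(\bar x,\bar u)$ is a strong local minimum subject to $n_+(Q(a))-n_+(Q(b))\le n$ linear point conditions. If $n_+(Q(a))=n_+(Q(b))$, it is a strong local minimum among all admissible pairs.*

*Proof.* Condition (i) of that theorem gives (a). As $Q(b)$ is nonsingular there, $S(b)=-Q(b)^{-1}$, and its condition (ii) gives (b). ■

Every pair in $\mathcal R$ satisfies these point conditions, since $\Pi y\equiv0$ for it.

The corollary also strengthens the second order Theorem 4.1 of Młynarska (2001) with no further hypothesis, provided its smoothness assumption is understood on a neighbourhood of the graph of $\bar x$. Its proof establishes (a), its $Q$ is Lipschitz, and (H2) follows from smoothness and compactness of $U$. The adjoint equation and strict concavity in $u$ are assumed there, and they give (H3).

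## 4. Sharpness of the conditions

We show that the number $k$ is the best possible for each frame separately. The test functions are the broken Jacobi fields of classical index theory; see Hestenes (1951). The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite.

**THEOREM 4.1** *Let a frame satisfy (a) and (H2) for some problem (C). Then there is a linear-quadratic problem which, with $\bar x=\bar u=\bar p=0$ and the same frame, satisfies all hypotheses of Theorem 3.1 and whose cost has index exactly $k$. In this problem no set of fewer than $k$ homogeneous linear conditions on $(x,u)$ makes the zero pair a local minimum.*

*Proof.* Take $A,B,C$ from Lemma 3.1. For $\lambda>0$, let $U=\mathbb R^n$, $r=0$ and
$$f=Ax+B^{1/2}u,\qquad g=\tfrac12|u|^2+\tfrac12\langle x,Cx\rangle,\qquad l(d)=-\tfrac12\langle d,S(b)d\rangle-\tfrac\lambda2|\Pi(b)d|^2 .$$
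The function $h$ of this problem is
$$h_0(t,y,q):=\langle q,Ay\rangle+\tfrac12\langle q,Bq\rangle-\tfrac12\langle y,Cy\rangle . \tag{18}$$
By (9), inequality (3) holds with equality. Conditions (b), (H2) and (H3) are immediate. The admissible controls form the space $L^2$, and Theorem 3.1 with homogeneity shows that the index is at most $k$.

For the opposite bound we may assume that the frame solves (10). Write
$$2J=\mathcal B(u,u)-\lambda|\Pi(b)x(b)|^2$$
with a symmetric bilinear form $\mathcal B$. Choose bases of the ranges of the $\Delta(\tau_i)$. This gives $k$ pairs $(t_j,e_j)$ and functionals $\psi_j(u):=\langle e_j,x(t_j)\rangle$.

These functionals are linearly independent. Otherwise $\sum_{j\le i}\langle v_j,x(\tau_j)\rangle=0$ for all $u$, with some $v_j\in\operatorname{im}\Delta(\tau_j)$ and $v_i\neq0$. Let $\dot q=-A^Tq$ and $q(\tau_i)=v_i$. Controls supported in $(\tau_{i-1},\tau_i)$ show that $Bq=0$ a.e. on that interval. So $(0,q)$ is a vector solution of (10) there, and at $\tau_i$ it belongs to the space (5). By uniqueness, $q(t)\in\mathcal N(t)$ on the interval. Hence $\Pi(\tau_i-)v_i=v_i$, and $v_i=\Delta(\tau_i)v_i=0$, a contradiction.

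Let $\mathcal U_0:=\{u:\Pi(b)x(b)=0\}$, and let $k_0$ be its codimension. Choose $z_j$ with $X(t_j)z_j=0$ and $P(t_j)z_j=e_j$. Let $u_j$ equal $0$ before $t_j$ and $B^{1/2}Pz_j$ after $t_j$. Its trajectory is $0$ before $t_j$ and $Xz_j$ after $t_j$, so $u_j\in\mathcal U_0$. Integrating the derivative of $\langle Pz_j,x\rangle$ over $[t_j,b]$ and using (5), we get
$$\mathcal B(u_j,u)=-\psi_j(u)\qquad(u\in\mathcal U_0).$$
In particular $\mathcal B(u_j,u_{j'})=0$ when $t_j\le t_{j'}$, and hence for all $j,j'$ by symmetry.

After renumbering, $\psi_1,\dots,\psi_{k'}$ are independent on $\mathcal U_0$ for some $k'\ge k-k_0$. Choose $\tilde u_1,\dots,\tilde u_{k'}\in\mathcal U_0$ dual to them. At $\sum_{j\le k'}\alpha_j(u_j+\sigma\tilde u_j)$ the form $\mathcal B$ has the value
$$-2\sigma|\alpha|^2+O(\sigma^2)|\alpha|^2 .$$
For small $\sigma>0$ it is therefore negative definite on a $k'$-dimensional subspace $\mathcal V\subset\mathcal U_0$.

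Add to $\mathcal V$ a complement of $\mathcal U_0$. On this sum, whose dimension is $k'+k_0\ge k$, the nonnegative form $|\Pi(b)x(b)|^2$ vanishes exactly on $\mathcal V$. By compactness of the unit sphere, $J$ is negative definite on the sum when $\lambda$ is large. Fewer than $k$ linear conditions leave a line in this subspace. ■

Thus a frame to which Theorem 3.1 applies guarantees an unconditional strong local minimum in all problems satisfying its hypotheses if and only if $k=0$.

In the following examples $n=1$, $r=0$ and $\bar x=\bar u=\bar p=0$. The first shows what is gained over both earlier criteria.

**EXAMPLE 4.1** On $[0,1]$ let $\dot x=u\in\mathbb R$, $g=\frac12u^2-c(|x|-t)_+$ with any $c>0$, and $l=-\frac12x^2$. The matrix $Q=-t$ satisfies the hypotheses of Theorem 3.1 with $\varepsilon=1$, $\Sigma=\{0\}$ and $k=0$. So zero is a strong local minimum. It is not strict, since the arcs $x=\sigma t$ with $|\sigma|\le1$ have zero cost.

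The class $\mathcal R$ for this $Q$ contains only trajectories with $|x(t)|\le t$. No primal frame $(1,P)$ satisfies (a) and (b), because these would require $\dot P\le-P^2$ and $P(1)\ge1$, hence $P(t)\ge1/t$.

**EXAMPLE 4.2** *Hypothesis (H2) cannot be omitted.* On $[0,1]$ let $\dot x=tu$, $u\in\mathbb R$, $g=\frac12u^2-(|x|-t^3/3)_+^{1/2}$ and $l=0$. For $Q=-t^3/3$, conditions (a), (b) and (H3) hold and $k=0$. The control equal to $2t$ on $[0,\sigma]$ and to $0$ afterwards has cost at most $\frac23\sigma^3-\frac2{5\sqrt3}\sigma^{5/2}$, which is negative for small $\sigma$.

**EXAMPLE 4.3** *Hypothesis (H3) cannot be omitted.* On $[0,1]$ let $\dot x=u_1$, $U=[-1,1]^2$, $g=|u_1|+4u_2x$ and $l=0$. For $Q=0$, conditions (a), (b) and (H2) hold and $k=0$. The constant control $(\sigma,-1)$, $0<\sigma\le 1$, has cost $-\sigma$.

**EXAMPLE 4.4** *Differentiability of $Q$ almost everywhere is not enough in Theorems 2.1 and 3.1.* On $[0,4]$ let $\dot x=u\in\mathbb R$, $g=\frac12(u^2-x^2)$ and $l=x^2$. Put $Q=\cot\vartheta$, where $\vartheta$ is a sawtooth function of slope one with values in $[\pi/6,\pi/4]$. Then $Q\ge1$ and $\dot Q=-1-Q^2$ a.e., so (3) and the terminal inequality hold. Yet $x=\sigma\sin(\pi t/4)$ has negative cost for every $\sigma\ne0$.

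## 5. Second order sufficient optimality conditions

Finally, we construct a frame from second order information. Only one-sided expansions at the given trajectory are assumed, and (H2) and (H3) are not required.

**(H4)** There are summable matrices $A$, $B=B^T$, $C=C^T$ and a symmetric matrix $D$ with the following property. For every $\sigma>0$ there is $\varepsilon>0$ such that, for almost all $t$ and all $|y|,|q|\le\varepsilon$,
$$h(t,y,q)\le h_0(t,y,q)+\sigma(|y|^2+|q|^2),\qquad\ell(y)\ge\tfrac12\langle y,Dy\rangle-\sigma|y|^2,$$
where $h_0$ is given by (18).

Since $h(t,0,q)\ge0$, we have $B\ge0$ a.e. For $v\in L^2$ define
$$\Omega(v):=\int_a^b\big(|v|^2+\langle y,Cy\rangle\big)dt+\langle y(b),Dy(b)\rangle,\qquad\dot y=Ay+B^{1/2}v,\quad y(a)=0 .$$
The map $v\mapsto y$ is compact from $L^2$ to the continuous functions. So $\Omega$ is a compact perturbation of $\|v\|^2$, and the sum $\mu$ of its index and nullity is finite.

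**THEOREM 5.1** *Assume (H4). There are $\sigma>0$, an integer $k\le\mu$, times $t_1,\dots,t_k\in(a,b)$ and unit vectors $e_1,\dots,e_k$ with the following property. For every $\eta>0$ there is $\delta>0$ such that*
$$J(x,u)-J(\bar x,\bar u)\ge\sigma\Big(\int_a^b|y|^2dt+|y(b)|^2\Big)-\eta\sum_{j=1}^k|\langle e_j,y(t_j)\rangle|$$
*for all admissible pairs with $\|y\|_\infty<\delta$, where $y=x-\bar x$.*

*Proof.* Put $B_\sigma:=B+2\sigma I$, $C_\sigma:=C-4\sigma I$ and $D_\sigma:=D-4\sigma I$, and let $\Omega_\sigma$ be the corresponding form.

We first check that $\Omega_\sigma$ has index at most $\mu$ for small $\sigma$. The isometry
$$v\mapsto(B^{1/2}B_\sigma^{-1/2}v,\ \sqrt{2\sigma}\,B_\sigma^{-1/2}v)$$
identifies $\Omega_\sigma$ with a restriction of the form
$$\|v_1\|^2+\|v_2\|^2+\int_a^b\langle y,C_\sigma y\rangle dt+\langle y(b),D_\sigma y(b)\rangle,$$
where $\dot y=Ay+B^{1/2}v_1+\sqrt{2\sigma}\,v_2$ and $y(a)=0$. As $\sigma\to0$, this form converges in norm to $\Omega(v_1)+\|v_2\|^2$, which is coercive on a subspace of codimension $\mu$. The bound follows. Fix such a $\sigma$, and take $\varepsilon$ from (H4).

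Consider the auxiliary problem with dynamics $\dot y=Ay+v$, $v\in\mathbb R^n$, $y(a)=0$, and cost
$$\tilde J:=\int_a^b\Big(\tfrac12\langle y,C_\sigma y\rangle+\max_{|q|\le\varepsilon}\{\langle q,v\rangle-\tfrac12\langle q,B_\sigma q\rangle\}\Big)dt+\tfrac12\langle y(b),D_\sigma y(b)\rangle .$$
For an admissible pair of (C) we have $G[t]\ge\langle q,\dot y\rangle-h(t,y,q)$ for all $q$. If $\|y\|_\infty\le\varepsilon$, then (2) and (H4) give
$$J(x,u)-J(\bar x,\bar u)\ge\tilde J(y,\dot y-Ay)+\sigma\Big(\int_a^b|y|^2dt+|y(b)|^2\Big). \tag{19}$$

Let $(X,P)$ solve (10) with coefficients $A,B_\sigma,C_\sigma$ and with $X(b)=I$, $P(b)=-D_\sigma$. This is a frame, and it satisfies (9) with these coefficients. For $|q|\le\varepsilon$, the Hamiltonian of the auxiliary problem is at most the function (18) formed with them. Hence (a), (b) and (H2) hold for that problem at the zero pair, with $\bar p=0$. Since $B_\sigma>0$, (12) shows that $\Sigma$ is finite, so (H3) is void.

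Apply Theorem 3.1 to $\tilde J$, choose orthonormal bases of the ranges of the $\Delta(\tau)$, and insert the result into (19). This gives the asserted estimate. The proof of Theorem 4.1, applied to the present system, shows that $k$ is the index of $\Omega_\sigma$. Thus $k\le\mu$. ■

For $\mu=0$ this is the familiar conclusion of a strong local minimum with quadratic growth. For $\mu>0$ it shows that, under (H4), at most $\mu$ scalar point conditions restore that conclusion, with no controllability assumption and no convexity or compactness of $U$.
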